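# LAGRANGIAN SHIFTED BARRIER METHODS FOR DEGENERATE LINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Lagrangian shifted barrier method shifts each bound by $\mu z_j^\alpha$, where $z_j$ is the latest estimate of its multiplier. We ask where such a method goes when the linear program is degenerate. For fixed $\mu>0$ and $0<\alpha\le1$, and any linear program with a nonempty bounded solution set, we show that the primal and dual iterates converge with R-order $1+\alpha$ to a strictly complementary pair. The subproblems may be solved exactly or to a tolerance that decreases with the same order. The possible primal limits form a finite set, which we determine exactly. For $\alpha=1$, they are the layered least-squares points that lie in the relative interior of the optimal face. With exact solves, almost every strictly feasible dual starting point produces the maximal number of layers, and every possible limit with that many layers attracts an open set. We also show that each iterate is eventually interior for the next subproblem, and that a bounded number of Newton steps per subproblem then suffices.

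## 1. Introduction

Consider a linear program in standard form,

$$
\text{LP}\qquad \underset{x\in\mathbb R^n}{\text{minimize}}\ \ c^Tx\quad\text{subject to}\quad Ax=b,\quad x\ge0 .
$$

The shifted barrier methods of Gill, Murray, Saunders and Wright [GMSW87] replace LP by a sequence of subproblems

$$
\underset{x}{\text{minimize}}\ \ c^Tx-\sum_{j=1}^n w_j^k\ln(x_j+s_j^k)\quad\text{subject to}\quad Ax=b. \tag{1.1}
$$

If $\pi^k$ is the multiplier vector of the $k$-th subproblem, the reduced costs $z^k=c-A^T\pi^k$ are used to define the next weights. We study the choice

$$
s_j^k=\mu(z_j^{k-1})^\alpha,\qquad w_j^k=z_j^{k-1}s_j^k, \tag{1.2}
$$

where $\mu>0$ and $0<\alpha\le1$ are fixed. The case $\alpha=1$ is the *Lagrangian shift* proposed at the end of [GMSW87]. Its authors observe that a variable and its reduced cost might tend to zero together, in which case the shift might have to be redefined repeatedly to keep the current point interior. They leave this case for later work. The whole family (1.2) was used for nonlinear programming by Conn, Gould and Toint [CGT97a, CGT97b], whose local analysis assumes strict complementarity and an isolated solution.

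More is known for constant shifts ($\alpha=0$), which give the modified barrier method of Polyak [Pol92]. Powell [Pow95] proved that, for linear programs, the objective error and the constraint violations decrease R-linearly and the primal iterates converge to the Chebyshev center of the optimal face. Convergence of the analogous sequence for a family of Bregman proximal methods is established in [CFIM03].

Methods that scale each constraint by its multiplier can be much faster. Quadratic rates for linear programs have been obtained by Tseng and Bertsekas [TB93], Auslender, Teboulle and Ben-Tiba [ATB99], and Silva and Humes [SH07]. These results concern the sequence on which the proximal step acts, which is $\{z^k\}$ in our notation. They do not identify a limit of $\{x^k\}$ when LP has many solutions. In that case the choice among solutions is governed by the ratios of weights that are all tending to zero.

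The aim of this paper is to determine the limits of the iteration (1.1)–(1.2) without any nondegeneracy assumption. In Section 2 we show that both sequences converge with R-order $1+\alpha$, and that a variable and its reduced cost never vanish together. Strictly complementary limits are familiar for methods that stay near the central path (see Güler and Ye [GY93]), but no centrality condition is imposed here. In Section 3 we show that the primal limit need not be a single "center". It is one of finitely many layered points of the kind introduced by Vavasis and Ye [VY96], and which one is reached depends on the starting point. Section 4 treats the dual method. Sections 5 and 6 give the consequences for the subproblems and for Newton's method. All rates are asymptotic, with constants that depend on the problem and on the starting point.

### 1.1. Notation and background

We assume that $A$ is $m\times n$ with rank $m$, and that the solution set $X^*$ of LP is nonempty and bounded. Let $\mathcal R$ denote the range of $A^T$. By linear programming duality, the set

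$$
\Omega=\{z\in c+\mathcal R : z>0\}
$$

of strictly feasible reduced costs is then nonempty. The set of optimal reduced costs is denoted by $Z^*$. A pair $(x^*,z^*)\in X^*\times Z^*$ is *strictly complementary* if $x^*+z^*>0$. The supports $B$ of $x^*$ and $N$ of $z^*$ are the same for all such pairs. Index sets used as subscripts select components or columns.

Subproblem (1.1) has a unique solution whenever $w^k>0$ and $s^k>0$. Indeed, every point of $X^*$ is interior for it, and replacing $c$ by an element of $\Omega$ shows that its strictly convex objective has compact level sets. The iteration is therefore well defined for every $z^0>0$, and we never redefine the shifts.

We use the infinity norm, and write $a_+=\max(a,0)$. The letter $K$ denotes a constant that may change from line to line. Throughout,

$$
q=1+\alpha .
$$

A sequence $\{a^k\}$ is called *negligible* if $\|a^k\|\le K\theta^{q^k}$ for some $\theta\in(0,1)$. We then write $a^k=O(\varepsilon_k)$, where $\varepsilon_k$ stands for a generic nonnegative negligible sequence. The rules for manipulating such sequences are collected in the Appendix.

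Two standard estimates are needed. *Hoffman's bound* [Hof52] states that the distance from a point to a fixed nonempty polyhedron is at most a constant times the largest violation of its defining linear constraints. *Stewart's bound* [Ste89] gives a constant $\chi\ge1$ such that $\|DA^T(ADA^T)^{-1}A\|\le\chi$ for all positive diagonal matrices $D$. We use it in the form

$$
u\in\mathcal R,\quad ADu=Ag\quad\Longrightarrow\quad\|Du\|\le\chi\|g\|. \tag{1.3}
$$

## 2. Convergence of the Primal Method

Let $\{\tau_k\}$ be a negligible sequence of tolerances with $0\le\tau_k\le\frac12$. Given $z^0>0$, we call $\{(x^k,z^k)\}$ *admissible* if, for all $k\ge1$ and with $y^k=x^k+s^k$,

$$
Ax^k=b,\qquad z^k\in\Omega,\qquad y_j^kz_j^k=(1+\eta_j^k)w_j^k,\qquad\|\eta^k\|\le\tau_k. \tag{2.1}
$$

These conditions imply $y^k>0$. When $\eta^k=0$ they are the optimality conditions for (1.1), and the sequence is called *exact*. Dividing $x$ and $b$ by $\mu$ reduces the general case to $\mu=1$, which we assume in the lemmas and proofs of Sections 2 and 3.

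### 2.1. The reduced costs

Define $\tilde z_j^k=(1+\eta_j^k)z_j^{k-1}$. Then (2.1) gives

$$
x_j^k=(z_j^{k-1})^\alpha\,\frac{\tilde z_j^k-z_j^k}{z_j^k}. \tag{2.2}
$$

The first lemma shows that a step in $z$ is controlled by its decreasing components.

**Lemma 2.1.** *For an admissible sequence and $k\ge2$,*

$$
\|z^k-z^{k-1}\|\le K\big(\tau_k\|z^{k-1}\|+\|(\tilde z^k-z^k)_+\|\big). \tag{2.3}
$$

*Consequently $\|z^k\|$ grows at most geometrically, and $\tilde z^k-z^{k-1}$ is negligible.*

**Proof.** Let $J=\{j:x_j^k<0\}$. No nonzero $u\ge0$ in $\mathcal R$ is supported in $J$. Such a vector would satisfy $u^Tx^k<0$, whereas $u^Tx^k=u^T\bar x\ge0$ for $\bar x\in X^*$. The continuous, positively homogeneous function

$$
\sum_{j\in J}(-u_j)_++\sum_{j\notin J}|u_j|
$$

is therefore positive on $\mathcal R\setminus\{0\}$, and so is at least $\|u\|/K$ on $\mathcal R$. One constant serves for the finitely many possible sets $J$.

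Take $u=z^k-z^{k-1}$. By (2.2), we have $-u_j\le\tau_kz_j^{k-1}$ for $j\in J$, and $|u_j|\le\tau_kz_j^{k-1}+(\tilde z_j^k-z_j^k)_+$ for $j\notin J$. This proves (2.3). Since $(\tilde z^k-z^k)_+\le\frac32z^{k-1}$, we obtain $\|z^k\|\le K\|z^{k-1}\|$. Hence $\tau_k\|z^{k-1}\|$ is negligible. ∎

The next lemma is of the same type as the rate results in [TB93, ATB99, SH07]. We include a proof because we need it for the kernel and the tolerances used here.

**Lemma 2.2.** *For an admissible sequence, there is $z^*\in Z^*$ such that $z^k=z^*+O(\varepsilon_k)$.*

**Proof.** Fix $\bar x\in X^*$. Let $f(z)=\bar x^Tz$ denote the dual optimality gap, and put $f_k=f(z^k)$. For any $\bar z\ge0$ in $c+\mathcal R$,

$$
f_k-f(\bar z)=\sum_j x_j^k(z_j^k-\bar z_j). \tag{2.4}
$$

For $a,t>0$ and $\bar a\ge0$ we have

$$
\frac{(a-t)(t-\bar a)}{t}\le(\sqrt a-\sqrt{\bar a})^2\le\frac{(a-\bar a)^2}{\max(a,\bar a)}.
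$$

Since $z_j^{k-1}\le2\tilde z_j^k$ and $\alpha\le1$, it follows from (2.2) that

$$
x_j^k(z_j^k-\bar z_j)\le2|\tilde z_j^k-\bar z_j|^q. \tag{2.5}
$$

By Hoffman's bound, there is $\hat z^k\in Z^*$ with $\|\hat z^k-z^{k-1}\|\le Kf_{k-1}$. Taking $\bar z=(1-t)z^{k-1}+t\hat z^k$ and using Lemma 2.1 gives

$$
f_k\le(1-t)f_{k-1}+Kt^qf_{k-1}^q+\varepsilon_k\qquad\text{for all }t\in[0,1].
$$

The choice $t=0$ shows that $f_k$ has a finite limit $f_\infty\ge0$. Then $f_\infty\le Kt^\alpha f_\infty^q$ for all $t\in(0,1]$, so $f_\infty=0$. The choice $t=1$ and Lemma A.1 now show that $f_k$ is negligible. Hence so is $\tilde z^k-\hat z^k$.

Next take $\bar z=\hat z^k$ in (2.4). The sum is nonnegative, and by (2.5) each term is at most $\varepsilon_k$. Each term is therefore negligible. Let $a_j^k=\min(\tilde z_j^k,\hat z_j^k)$. If $z_j^k<a_j^k$, then (2.2) gives

$$
(z_j^{k-1})^\alpha\,(a_j^k-z_j^k)^2/z_j^k\le\varepsilon_k .
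$$

In this case $z_j^k\le\frac32z_j^{k-1}$, so $(a_j^k-z_j^k)^2\le\frac32(z_j^{k-1})^{1-\alpha}\varepsilon_k$. The right-hand side is negligible because $z^k$ grows at most geometrically.

Thus $(\tilde z^k-z^k)_+$ is negligible, and by (2.3) so is $z^k-z^{k-1}$. The result follows by summation. ∎

**Lemma 2.3.** *The vector $z^*$ of Lemma 2.2 belongs to a strictly complementary pair, and $\operatorname{dist}(x^k,X^*)=O(\varepsilon_k)$.*

**Proof.** Let $C$ be the support of $z^*$, so that $X^*=\{x\ge0: Ax=b,\ x_C=0\}$. For $j\in C$, (2.2) shows that $x_j^k$ is negligible. For $j\notin C$, we have $x_j^k>-s_j^k$, and $s_j^k$ is negligible. The distance estimate follows from Hoffman's bound.

Suppose that $j\notin C$ and that $x_j$ vanishes throughout $X^*$. Then $y_j^k=x_j^k+s_j^k$ is negligible. But $z_j^k$ is bounded and $y_j^kz_j^k\ge\frac12(z_j^{k-1})^q$, which contradicts Lemma A.2. By convexity, some point of $X^*$ is positive at every index outside $C$. ∎

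### 2.2. Convergence of the primal iterates

It remains to study the components in $B$, whose weights all tend to zero. We shall see that their normalized reduced costs increase a convex function on a polytope, up to negligible errors. The limit of this process fixes some of the primal variables. The remaining variables then satisfy an iteration of the same form, which allows an induction.

**Lemma 2.4.** *Let $E$ be a finite index set, $L$ a subspace of $\mathbb R^E$, and $\bar y\in\mathbb R^E$ a positive vector. Let $u^k\in L$ and $y^k$ be positive vectors such that*

$$
y_j^ku_j^k=(u_j^{k-1})^q\big(1+O(\varepsilon_k)\big)\quad(j\in E),\qquad\operatorname{dist}(y^k,\bar y+L^\perp)=O(\varepsilon_k).
$$

*Then $y^k=y^*+O(\varepsilon_k)$ for some $y^*>0$.*

**Proof.** We use induction on $|E|$, the empty case being trivial. Define

$$
P=\{v\in L:v\ge0,\ \bar y^Tv=1\},\qquad v^k=\frac{u^k}{\bar y^Tu^k},\qquad\Phi(v)=\sum_{j\in E}v_j^q .
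$$

The set $P$ is a polytope, on which $\Phi$ is bounded and bounded away from zero. Since $1<q\le2$, there is $\sigma>0$ such that

$$
\Phi(v')\ge\Phi(v)+\nabla\Phi(v)^T(v'-v)+\sigma\|v'-v\|^2\qquad(v,v'\in P). \tag{2.6}
$$

The hypothesis on the distance implies

$$
v^Ty^k=1+O(\varepsilon_k)\quad\text{uniformly for }v\in P. \tag{2.7}
$$

As $P$ contains a positive vector, $\{y^k\}$ is bounded. Moreover, $y_j^kv_j^k=\gamma_k(v_j^{k-1})^q(1+O(\varepsilon_k))$ for a scalar $\gamma_k>0$. Summing over $j$ and using (2.7) gives $\gamma_k\Phi(v^{k-1})=1+O(\varepsilon_k)$. After a negligible change in $y^k$, which preserves the hypotheses, we may therefore assume that

$$
y_j^kv_j^k=(v_j^{k-1})^q/\Phi(v^{k-1}). \tag{2.8}
$$

*Step 1: $\{v^k\}$ converges.* From (2.8), and (2.7) with $v=v^{k-1}$,

$$
\sum_j(v_j^{k-1})^q\Big(\frac{v_j^{k-1}}{v_j^k}-1\Big)=O(\varepsilon_k).
$$

The inequality $1/t-1\ge1-t$ gives $\nabla\Phi(v^{k-1})^T(v^k-v^{k-1})\ge-\varepsilon_k$. By (2.6),

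$$
\Phi(v^k)\ge\Phi(v^{k-1})+\sigma\|v^k-v^{k-1}\|^2-\varepsilon_k .
$$

Hence $\Phi(v^k)$ has a limit $\Phi^*$, the steps $v^k-v^{k-1}$ tend to zero, and

$$
\Phi(v^k)\le\Phi^*+\varepsilon_k. \tag{2.9}
$$

Let $v^*$ be a limit point of $\{v^k\}$, with support $C$. Along the corresponding subsequence, (2.8) gives $y_j^k\to(v_j^*)^\alpha/\Phi^*$ for $j\in C$. It follows from (2.7) that $\nabla\Phi(v^*)^T(v-v^*)=0$ for every $v\in P$ supported in $C$. Thus $v^*$ is the unique minimizer of $\Phi$ on this face of $P$.

There are consequently only finitely many limit points. Since the steps tend to zero, the whole sequence converges to one of them, which we again call $v^*$.

*Step 2: the error $v^k-v^*$ is negligible.* Every limit point of $\{y^k\}$ lies in the polyhedron

$$
F=\{y\in\bar y+L^\perp:\ y\ge0,\ \ y_j=(v_j^*)^\alpha/\Phi^*\text{ for }j\in C\}.
$$

Choose $\tilde y\in F$ with maximal support. Divide $E\setminus C$ into the set $D$ on which $\tilde y$ is positive and the set $D_0$ on which every element of $F$ vanishes.

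The components of $\tilde y-y^k$ outside $D$ tend to zero, as does the distance from $\tilde y-y^k$ to $L^\perp$. By Hoffman's bound, there are vectors $h^k\in L^\perp$, supported in $D$, such that $y^k+h^k\to\tilde y$. Since $(h^k)^Tv^k=0$,

$$
\sum_{j\in D}(y_j^k+h_j^k)v_j^k=\sum_{j\in D}y_j^kv_j^k=\frac{1}{\Phi(v^{k-1})}\sum_{j\in D}(v_j^{k-1})^q .
$$

Hence $\|v_D^k\|\le K\|v_D^{k-1}\|^q$ for large $k$. As $v_D^k\to0$, Lemma A.1 shows that $v_D^k$ is negligible.

The identity $\tilde y^Tv^k=1=\tilde y^Tv^*$ may be written as

$$
\nabla\Phi(v^*)^T(v^k-v^*)=-q\,\Phi^*\,\tilde y_D^Tv_D^k=O(\varepsilon_k).
$$

Combining this with (2.6) and (2.9) gives $\sigma\|v^k-v^*\|^2\le\varepsilon_k$.

*Step 3: reduction to $D$.* By Step 2 and (2.8), $y_C^k=\tilde y_C+O(\varepsilon_k)$. Hoffman's bound then gives $\operatorname{dist}(y^k,F)=O(\varepsilon_k)$. If $j\in D_0$, then $y_j^k$ is negligible, which is impossible by (2.8) and Lemma A.2. Hence $D_0$ is empty.

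Let $L_D=\{u_D:u\in L\}$. If $y\in F$, then $y-\tilde y$ lies in $L^\perp$ and is supported in $D$, so $y_D\in\tilde y_D+L_D^\perp$. The sequences $u_D^k$ and $y_D^k$ therefore satisfy the hypotheses of the lemma, with $L_D$ and $\tilde y_D$ in place of $L$ and $\bar y$. Since $C$ is nonempty, the induction hypothesis applies and completes the proof. ∎

**Theorem 2.1.** *(Convergence to a strictly complementary pair.) Assume that $X^*$ is nonempty and bounded, $\mu>0$, $0<\alpha\le1$ and $z^0>0$. For every admissible sequence there is a strictly complementary pair $(x^*,z^*)$ such that*

$$
\|x^k-x^*\|+\|z^k-z^*\|\le K\theta^{q^k}\quad\text{for some }\theta\in(0,1).
$$

*Moreover, for each $j\in B$ there is $\theta_j\in(0,1)$ such that*

$$
z_j^k=(x_j^*/\mu)^{1/\alpha}\,\theta_j^{\,q^k}\big(1+O(\varepsilon_k)\big). \tag{2.10}
$$

**Proof.** By Lemma 2.3, $x_N^k$ is negligible and some $\bar x\in X^*$ has $\bar x_B>0$. Let $L$ be the range of $A_B^T$, so that $L^\perp$ is the null space of $A_B$. Then $z_B^k=(z^k-z^*)_B$ lies in $L$. Also,

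$$
\operatorname{dist}(y_B^k,\bar x_B+L^\perp)\le\operatorname{dist}(x^k,X^*)+\|s_B^k\|=O(\varepsilon_k).
$$

Lemma 2.4, applied with $u^k=z_B^k$, shows that $y_B^k$ converges to a positive vector with negligible error. The same is then true of $x_B^k$. With Lemma 2.2, this proves the first assertion.

For $j\in B$, let $\zeta_k=\ln z_j^k-\alpha^{-1}\ln x_j^*$. Taking logarithms in (2.1) gives $\zeta_k=q\zeta_{k-1}+O(\varepsilon_k)$. Hence $q^{-k}\zeta_k$ converges with negligible error to a limit, which we write as $\ln\theta_j$. This gives (2.10), and $\theta_j<1$ because $z_j^k\to0$. ∎

Relation (2.10) shows that the order $1+\alpha$ cannot be improved when $B$ is nonempty. The limit $\ln\theta_j$ is the same device as the Green's function of a superattracting fixed point in the theory of iteration.

## 3. Limits of the Primal Method

In this section we assume that $B$ is nonempty, since otherwise $X^*=\{0\}$.

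### 3.1. Layered points

A *layering* is an ordered partition $\mathcal J=(J_1,\dots,J_r)$ of $B$ into nonempty sets. Its *layered point* $x(\mathcal J)$ is defined as follows. Set $x_N=0$. Among all solutions of $A_Bx_B=b$, with no sign restrictions, minimize

$$
\sum_{j\in J_1}|x_j|^{1+1/\alpha}.
$$

Among the minimizers, minimize the corresponding sum over $J_2$, and continue through $J_r$. Each stage fixes one layer uniquely. For $\alpha=1$, the result is a layered least-squares solution in the sense of [VY96].

We call $\mathcal J$ *positive* if $x_B(\mathcal J)>0$, which means that $x(\mathcal J)$ lies in the relative interior of $X^*$.

Suppose that $x\in X^*$ has $x_B>0$, and put $\xi_j=x_j^{1/\alpha}$. The optimality conditions for the successive stages show that $x=x(\mathcal J)$ if and only if, for each $i$,

$$
\sum_{j\in J_i}\xi_jh_j=0\quad\text{whenever }A_Bh=0\text{ and }h\text{ vanishes on }J_1,\dots,J_{i-1}. \tag{3.1}
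$$

Equivalently, there are vectors $u^{(1)},\dots,u^{(r)}\in\mathcal R$ such that

$$
u^{(i)}=\xi\ \text{ on }J_i,\qquad u^{(i)}=0\ \text{ on }J_{i+1},\dots,J_r. \tag{3.2}
$$

The vectors $u_B^{(i)}$ are linearly independent, so a positive layering has $r\le\operatorname{rank}A_B$. We call it *complete* if equality holds.

Every admissible sequence has a layering of its own. Its layers are the sets of indices with equal values of $\theta_j$ in (2.10), listed in decreasing order of that value.

**Theorem 3.1.** *(Form of the limit.) Under the assumptions of Theorem 2.1, the layering $\mathcal J$ of an admissible sequence is positive, and $x^*=x(\mathcal J)$.*

**Proof.** Let $h$ be as in (3.1), and let $\vartheta_i$ be the common value of $\theta_j$ on $J_i$. Since $z_B^k$ lies in the range of $A_B^T$, we have $h^Tz_B^k=0$. Divide by $\vartheta_i^{q^k}$ and use (2.10). The contributions of the later layers tend to zero, and (3.1) follows. ∎

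### 3.2. Attainment of the layered points

To prove a converse, we construct an approximate sequence with a prescribed layering and then correct it by running the iteration backwards. This follows the usual shadowing argument for expanding maps. The main task is to bound the backward step uniformly as the weights vanish.

Let $T:\Omega\to\Omega$ be the map that takes $z^{k-1}$ to $z^k$ in an exact sequence. For positive vectors, define

$$
\phi_j(z,z')=z_j^q/z_j'-z_j^\alpha,\qquad d(z,z')=\max_j|\ln z_j-\ln z_j'|.
$$

For $z,z'\in\Omega$, we have $z'=T(z)$ if and only if $A\phi(z,z')=b$. By the implicit function theorem, $T$ is real analytic.

For $M\ge1$, call a pair $(z,z')$ *$M$-regular* if

$$
1/M\le z_j^q/z_j'\le M\quad\text{and}\quad z_j'\le\tfrac32z_j\quad\text{for all }j.
$$

These pairs form a convex set in logarithmic coordinates. On that set,

$$
\frac{\partial\phi_j}{\partial\ln z_j}=\frac{z_j^q}{z_j'}\Big(q-\alpha\frac{z_j'}{z_j}\Big)\ge\frac1{2M},\qquad\Big|\frac{\partial\phi_j}{\partial\ln z_j'}\Big|\le M. \tag{3.3}
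$$

By Theorem 2.1, the consecutive pairs of any exact sequence are eventually $M$-regular for some $M$.

**Lemma 3.1.** *(The backward step.) Let $\Lambda=2\chi M^2$ and $\delta=1/10$.*

*(a) If $z,\bar z\in\Omega$, and both $(z,T(z))$ and $(\bar z,T(\bar z))$ are $M$-regular, then $d(z,\bar z)\le\Lambda\,d(T(z),T(\bar z))$.*

*(b) Let $\hat z,\hat z'\in\Omega$, and assume that every pair whose members are within $d$-distance $\delta$ of $\hat z$ and $\hat z'$ respectively is $M$-regular. Assume also that $\|\phi(\hat z,\hat z')-x\|\le\epsilon$ for some $x$ with $Ax=b$. If $z'\in\Omega$ and*

$$
\rho\equiv\Lambda\big(d(z',\hat z')+\epsilon\big)\le\delta,
$$

*then $z'=T(z)$ for some $z\in\Omega$ with $d(z,\hat z)\le\rho$.*

**Proof.** (a) The mean-value theorem in logarithmic coordinates gives

$$
\phi_j(z,T(z))-\phi_j(\bar z,T(\bar z))=\beta_j(\ln z_j-\ln\bar z_j)-g_j,
$$

where $\beta_j\ge1/(2M)$ and $\|g\|\le Md(T(z),T(\bar z))$. The first terms on the right form a vector $D(z-\bar z)$, with $D$ positive diagonal. Multiplying by $A$ gives $AD(z-\bar z)=Ag$. The result follows from (1.3).

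(b) Let $\psi_j(t)=t^q/z_j'-t^\alpha$ on $[e^{-\delta}\hat z_j,e^{\delta}\hat z_j]$, and extend $\psi_j$ continuously to $\mathbb R$ with slope one. By (3.3), $\psi_j$ is strictly increasing. The function $\sum_j\int_0^{z_j}\psi_j-x^Tz$ therefore has a unique minimizer $z$ on $c+\mathcal R$, and $A\psi(z)=b$.

Now $\psi(z)-\psi(\hat z)=D(z-\hat z)$ for a positive diagonal $D$, and

$$
AD(z-\hat z)=A\big(x-\phi(\hat z,z')\big).
$$

From (1.3) and (3.3),

$$
\|\psi(z)-\psi(\hat z)\|\le\chi\big(\epsilon+Md(z',\hat z')\big)\le\rho/(2M).
$$

The first inequality in (3.3) implies $e^{-\rho}\hat z_j\le z_j\le e^\rho\hat z_j$. Hence $z\in\Omega$ and $\psi(z)=\phi(z,z')$, so $T(z)=z'$. ∎

Let $\Omega(\mathcal J)$ denote the set of $z^0\in\Omega$ whose exact sequence has layering $\mathcal J$. Openness and Lebesgue measure are taken relative to the $m$-dimensional space $c+\mathcal R$.

**Theorem 3.2.** *(Attainment and basins of attraction.) Assume that $X^*$ is nonempty and bounded, $\mu>0$ and $0<\alpha\le1$. Let $\mathcal J$ be a positive layering. Then*

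*(a) $\Omega(\mathcal J)$ is nonempty;*

*(b) if $\mathcal J$ is complete, $\Omega(\mathcal J)$ contains a nonempty open set; and*

*(c) if $\mathcal J$ is not complete, $\Omega(\mathcal J)$ has measure zero.*

**Proof.** Let $W$ be the set of parameters $\omega=(z^*,\vartheta_1,\dots,\vartheta_r)$ such that

$$
z^*\in c+\mathcal R,\qquad z_B^*=0,\qquad z_N^*>0,\qquad1>\vartheta_1>\dots>\vartheta_r>0 .
$$

This is a nonempty open subset of an affine space of dimension $\nu=m-\operatorname{rank}A_B+r$. Fix a closed ball $U\subset W$. The estimates below are uniform for $\omega\in U$.

With $\xi$ and $u^{(i)}$ defined by (3.2) for the point $x(\mathcal J)$, put

$$
\hat z^k(\omega)=z^*+\sum_{i=1}^r\vartheta_i^{\,q^k}u^{(i)} .
$$

Then

$$
\hat z_j^k=\xi_j\vartheta_i^{\,q^k}\big(1+O(\varepsilon_k)\big)\quad(j\in J_i),\qquad\hat z_j^k=z_j^*\big(1+O(\varepsilon_k)\big)\quad(j\in N). \tag{3.4}
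$$

Hence $\hat z^k\in\Omega$ for large $k$, and

$$
\|\phi(\hat z^{k-1},\hat z^k)-x(\mathcal J)\|\le\epsilon_k
$$

for a fixed negligible sequence $\{\epsilon_k\}$. Each ratio $\hat z_j^k/\hat z_j^{k-1}$ tends to zero or one, and $e^{2\delta}<\frac32$. The regularity assumption of Lemma 3.1(b) therefore holds for $(\hat z^{k-1},\hat z^k)$, with a fixed $M$, for all large $k$.

Define $e_k=\sum_{l>k}\Lambda^{l-k}\epsilon_l$. This sequence is negligible and satisfies $e_{k-1}=\Lambda(e_k+\epsilon_k)$. Choose $k_0$ so that the preceding statements hold, and $e_k\le\delta$, for all $k\ge k_0$.

For any $l>k_0$, start from $\hat z^l$ and apply Lemma 3.1(b) repeatedly. This gives an exact finite sequence with $d(z^k,\hat z^k)\le e_k$ for $k_0\le k\le l$. The initial vectors of all such sequences form a nonempty compact subset of $\Omega$, and these subsets decrease with $l$. A point of their intersection generates an infinite exact sequence $\{z^k(\omega)\}$ such that

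$$
d\big(z^k(\omega),\hat z^k(\omega)\big)\le e_k\qquad(k\ge k_0). \tag{3.5}
$$

By (3.4), its layering is $\mathcal J$. Taking $z^{k_0}(\omega)$ as the starting vector proves (a).

Next we show that, for each $k\ge k_0$, the map $\omega\mapsto z^k(\omega)$ is Hölder continuous on $U$ with every exponent less than one. Let $\Delta=\|\omega-\omega'\|$. Lemma 3.1(a), (3.4) and (3.5) give a number $\theta\in(0,1)$ such that, for every $l\ge k$,

$$
d\big(z^k(\omega),z^k(\omega')\big)\le\Lambda^{l-k}d\big(z^l(\omega),z^l(\omega')\big)\le K\Lambda^l\big(q^l\Delta+\theta^{q^l}\big).
$$

For small $\Delta>0$, choose the least $l\ge k$ with $\theta^{q^l}\le\Delta$. Then $q^l=O(\ln(1/\Delta))$, and the bound is at most $K\Delta$ times a fixed power of $\ln(1/\Delta)$. This proves the claim.

The map is also one-to-one, because the limit and the rates of the sequence determine $\omega$. If $\mathcal J$ is complete, then $\nu=m$, and Brouwer's theorem on invariance of domain shows that $z^{k_0}(U)$ has nonempty interior. This proves (b).

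If $\mathcal J$ is not complete, then $\nu<m$. By Hölder continuity, each set $z^k(U)$ has Hausdorff dimension at most $\nu$, and hence measure zero. Cover $W$ by countably many closed balls $U\subset W$.

Let $z^0\in\Omega(\mathcal J)$, and let $\omega\in W$ consist of the limit and the rates of its exact sequence $\{z^k\}$. Choose a ball of the cover that contains $\omega$. By Theorems 2.1 and 3.1 and by (3.4)–(3.5), $d(z^l,z^l(\omega))$ is negligible. Both sequences are eventually regular, with a common constant. Applying Lemma 3.1(a) from $l$ back to $k$ and letting $l\to\infty$ gives $z^k=z^k(\omega)$ for all large $k$. Thus $\Omega(\mathcal J)$ lies in a countable union of sets $T^{-k}(z^k(U))$.

Finally, by (3.3), the Jacobian determinant of $T$ is nonzero at any $z$ for which $(z,T(z))$ is regular. Since this determinant is analytic and $\Omega$ is connected, it vanishes only on a set of measure zero. Elsewhere $T$ is a local diffeomorphism. Preimages under $T$ of sets of measure zero therefore have measure zero, and (c) follows. ∎

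**Corollary 3.1.** *Under the assumptions of Theorem 3.2, the primal limits of admissible sequences are exactly the points $x(\mathcal J)$ with $\mathcal J$ positive. This finite set does not depend on $\mu$. For almost every $z^0\in\Omega$, the exact sequence has a complete layering.* ∎

### 3.3. An example

Let $\alpha=1$, and consider the problem

$$
\text{minimize }\ x_4\quad\text{subject to}\quad x_1+x_2+x_4=12,\quad x_1+x_3=18,\quad x\ge0 .
$$

The solutions are $(t,\,12-t,\,18-t,\,0)$ for $0\le t\le12$. Thus $B=\{1,2,3\}$ and $\operatorname{rank}A_B=2$. A first layer with one element forces that variable to zero, and the first layer $\{2,3\}$ gives $t=15$. The positive layerings are therefore the following three.

| Layering | Limit $x(\mathcal J)$ | Starting vectors in $\Omega$ |
|---|---|---|
| $(\{1,2\},\{3\})$ | $(6,6,12,0)$ | contain an open set |
| $(\{1,3\},\{2\})$ | $(9,3,9,0)$ | contain an open set |
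| $(\{1,2,3\})$ | $(10,2,8,0)$ | nonempty, of measure zero |

The third point is the solution of least Euclidean norm. It can be reached, but almost never is. The iteration separates over independent blocks, so $\ell$ copies of this example give a problem with $4\ell$ variables and $2^\ell$ limits that each attract an open set.

## 4. The Dual Method

The dual Lagrangian shifted barrier method of [GMSW87], with a general exponent $\alpha$, uses the subproblems

$$
\underset{\pi}{\text{minimize}}\ \ -b^T\pi-\sum_{j=1}^nw_j^k\ln\big((c-A^T\pi)_j+s_j^k\big),
$$

where $s_j^k=\mu(x_j^{k-1})^\alpha$ and $w_j^k=x_j^{k-1}s_j^k$. The new primal estimate is $x_j^k=w_j^k/(z_j^k+s_j^k)$.

**Corollary 4.1.** *(Convergence of the dual method.) Assume that $m<n$ and that $Z^*$, rather than $X^*$, is nonempty and bounded. For $\mu>0$, $0<\alpha\le1$ and $x^0>0$, the exact dual method converges with R-order $1+\alpha$ to a strictly complementary pair. The possible limits $z^*$ are exactly the layered points of $\{z\in c+\mathcal R:z_B=0\}$, formed from layerings of $N$, that have $z_N>0$.*

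**Proof.** Let the columns of $Z$ form a basis for the null space of $A$, and let $A\bar x=b$. The dual method is the iteration (1.1)–(1.2) applied to the problem of minimizing $\bar x^Tz$ subject to $Z^Tz=Z^Tc$ and $z\ge0$. The reduced costs of this problem are the solutions of $Ax=b$. Apply Theorem 2.1 and Corollary 3.1. ∎

## 5. Properties of the Subproblems

We return to the primal method. The Hessian of the objective of (1.1) at $x^k$ is $H^k=\operatorname{diag}\big(w_j^k/(y_j^k)^2\big)$. When $m<n$, let $Z$ be a fixed basis matrix for the null space of $A$.

**Theorem 5.1.** *(Interior starting points and conditioning.) Under the assumptions of Theorem 2.1, every admissible sequence has the following properties.*

*(a) Both $x^k+s^k$ and $x^{k-1}+s^k$ converge, with negligible error, to the same positive vector $y^*$. In particular, $x^{k-1}$ is interior for the $k$-th subproblem for all large $k$.*

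*(b) The matrices $H^k$ converge. If $m<n$, the limit of $Z^TH^kZ$ is positive definite if and only if LP has a unique solution.*

**Proof.** Part (a) follows from Theorem 2.1, with $y_j^*=x_j^*+\mu(z_j^*)^\alpha>0$.

It follows that $H_{jj}^k$ tends to zero for $j\in B$ and to $(z_j^*)^{1-\alpha}/\mu$ for $j\in N$. The limit of $Z^TH^kZ$ is thus singular precisely when $A$ has a nonzero null vector supported in $B$. Since $x_B^*>0$, this happens precisely when $x^*$ is not the only solution. ∎

For $\alpha=1$, part (a) settles the case left open in [GMSW87, Section 6.2]. Along the unmodified iteration, the condition that would call for redefining a shift occurs only finitely often. Part (b) shows that uniqueness of the primal solution is enough to bound the condition number of the reduced Hessian. Theorem 4.1 of [GMSW87] makes the stronger assumption that every dual solution is nondegenerate.

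## 6. Newton's Method

When LP has many solutions, the reduced Hessian becomes singular in the limit. We now show that, in exact arithmetic, the number of Newton steps per subproblem remains bounded nevertheless. For nondegenerate nonlinear problems, a result of this kind is given in [CGT97b].

Fix the weights $w$ and shifts $s$, and let $x$ satisfy $Ax=b$ and $y=x+s>0$. The Newton direction $p$ and the associated reduced costs $z^+$ are defined by

$$
Ap=0,\qquad z^+\in c+\mathcal R,\qquad z_j^+=\frac{w_j}{y_j}\Big(1-\frac{p_j}{y_j}\Big).
$$

After a unit step,

$$
(y_j+p_j)z_j^+=(1+\eta_j^+)w_j,\qquad\eta_j^+=-(p_j/y_j)^2. \tag{6.1}
$$

The new pair therefore satisfies (2.1) as soon as $\max_j|p_j|/y_j\le\sqrt{\tau_k}$. This provides a computable termination test.

**Lemma 6.1.** *If $z\in c+\mathcal R$ and $y_jz_j=(1+\eta_j)w_j$ for all $j$, then $\|p\|\le(1+\chi)\|y\|\,\|\eta\|$.*

**Proof.** Let $g_j=y_j\eta_j$ and $D=\operatorname{diag}(y_j^2/w_j)$. Then $D(z-z^+)=g+p$, with $z-z^+\in\mathcal R$ and $Ap=0$. Hence (1.3) gives $\|g+p\|\le\chi\|g\|$. ∎

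**Theorem 6.1.** *(Bounded number of Newton steps.) Let $\tau_k=\tau^{q^k}$ with $0<\tau\le\frac12$. Under the assumptions of Theorem 2.1, every admissible sequence has an integer $\ell$ with the following property. For all large $k$, Newton's method with unit steps, applied to the $k$-th subproblem from $x^{k-1}$, remains interior and produces a pair satisfying (2.1) within $\ell$ steps.*

**Proof.** At the starting point $y=x^{k-1}+s^k$, apply Lemma 6.1 with $z=z^k$. By (2.1) and Theorem 5.1(a), the corresponding residual satisfies $\|\eta\|\le K\theta^{q^k}$ for some $\theta\in(0,1)$.

As long as $\frac12y^*\le y\le2y^*$, Lemma 6.1 and (6.1) give

$$
\|p\|\le K_1\|\eta\|,\qquad\|\eta^+\|\le K_1\|\eta\|^2,
$$

where $K_1$ is independent of $k$. For large $k$, induction shows that the residual is at least halved at each step, and that the total movement is $O(\theta^{q^k})$. The Newton iterates therefore stay in this box.

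After $\ell$ steps, $K_1\|\eta\|\le(K_1K\theta^{q^k})^{2^\ell}$. Choose $\ell\ge1$ so that $\theta^{2^\ell}<\tau$. Then $\|\eta\|\le\tau_k$ for all large $k$, and the reduced costs are positive by (6.1). ∎

## Appendix

The following two lemmas are used throughout the paper. Recall that $q>1$.

**Lemma A.1.** *(a) Negligibility is preserved by finite sums, fixed positive powers, fixed shifts of the index, and multiplication by a sequence of at most geometric growth. If $a_k\ge0$ is negligible and $\Lambda\ge1$, then $\sum_{l>k}\Lambda^{l-k}a_l$ is negligible.*

*(b) If $a_k\ge0$, $a_k\to0$, and $a_k\le Ka_{k-1}^q+\varepsilon_k$ for all large $k$, then $a_k$ is negligible.*

**Proof.** (a) Powers and shifts of the index only change the constant and $\theta$, and a sum is handled by taking the larger $\theta$. The other assertions follow from the estimates

$$
\Lambda^l\theta^{q^l}\le K\theta^{q^l/2},\qquad\sum_{l>k}\theta^{q^l/2}\le\theta^{q^k/4}\sum_{l\ge0}\theta^{q^l/4}.
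$$

(b) Choose $\gamma>0$ with $K\gamma^q\le\gamma/2$. For $k_0$ sufficiently large, $a_{k_0}\le\gamma/2$ and $\varepsilon_k\le\frac12\gamma\,2^{-q^{k-k_0}}$ for all $k\ge k_0$. Induction gives $a_k\le\gamma\,2^{-q^{k-k_0}}$. ∎

**Lemma A.2.** *Let $\{a_k\}$ and $\{y_k\}$ be positive sequences such that $\{a_k\}$ is bounded and $y_ka_k\ge\kappa a_{k-1}^q$ for some $\kappa>0$. Then $\{y_k\}$ is not negligible.*

**Proof.** Suppose that $y_k\le K\theta^{q^k}$ with $\theta<1$. Then

$$
q^{-k}\ln a_k\ge q^{-(k-1)}\ln a_{k-1}+\ln(1/\theta)+q^{-k}\ln(\kappa/K).
$$

Summation gives $q^{-k}\ln a_k\to+\infty$, which contradicts the boundedness of $\{a_k\}$. ∎
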